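# A CUBIC APPROXIMATION SCHEME FOR DISTRIBUTIONALLY ROBUST NONLINEAR OPTIMIZATION OVER ENLARGED AMBIGUITY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milz and Ulbrich proved that a homotopy method converges to KKT points of distributionally robust optimization problems (DROPs) whose parametric functions are replaced by quadratic models. We extend their theorem to cubic models and keep the lower level problems solvable in polynomial time. To this end, we enlarge the ambiguity set. The mean and covariance constraints are unchanged, and the entropic dominance constraint is relaxed by a factor that does not depend on the dimension. For continuously differentiable data and strictly ordered covariance bounds, each accumulation point satisfies the cubic constraints over the original set. It is a KKT point of the cubic DROP over the enlarged set if the lower covariance bound dominates a fixed multiple of the upper one, or if the model Hessians are positive definite at that point. If fourth derivatives are bounded, the truncation error is of order four instead of three. The main tool is a new inequality: up to absolute constants, which we do not optimize, the largest expectation of a cubic form over sub-Gaussian distributions equals the value of a semidefinite program. For quartic models, the lower level problem is NP-hard under every enlargement.

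**Key words.** distributionally robust optimization, sub-Gaussian distributions, third moments, semidefinite programming, safe approximation, smoothing methods

**AMS subject classifications.** 90C26, 90C22, 90C59, 60E15

## 1. Introduction.

We study the distributionally robust optimization problem (DROP)

$$\min_{x\in\mathbb R^n}\ \sup_{P\in\mathcal P}\mathbb E_P[f_0(x,\xi)]\quad\text{s.t.}\quad \sup_{P\in\mathcal P}\mathbb E_P[f_j(x,\xi)]\le0,\quad j\in J\setminus\{0\},\tag{1.1}$$

where $J\ni0$ is finite and $f_j:\mathbb R^n\times\mathbb R^p\to\mathbb R$. The ambiguity set is the member $\mathcal P=\mathcal P_1$ of the family

$$\begin{aligned}\mathcal P_\gamma=\{P:\ &|\bar\Sigma^{-1/2}(\mathbb E_P[\xi]-\bar\mu)|\le\Delta,\quad \bar\Sigma_0\preccurlyeq\operatorname{Cov}_P[\xi]\preccurlyeq\bar\Sigma_1,\\ &\ln\mathbb E_P[\exp(y^T(\xi-\mathbb E_P[\xi]))]\le(\gamma/2)\,y^T\bar\Sigma_1y\ \text{ for all }y\in\mathbb R^p\}.\end{aligned}\tag{1.2}$$

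We assume throughout that $\Delta>0$, $\bar\Sigma\succ0$ and $0\preccurlyeq\bar\Sigma_0\prec\bar\Sigma_1$.

Milz and Ulbrich [14] replace $f_j(x,\cdot)$ by a quadratic model. Their main result [14, Thm. 6.2] says that the accumulation points of a homotopy method are KKT points of the resulting DROP. Such points can violate the constraints of (1.1) by a term of third order in the size of the uncertainty. We use the cubic models

$$m_j(x,\xi)=a_j(x)+b_j(x)^T(\xi-\bar\mu)+\tfrac12(\xi-\bar\mu)^TC_j(x)(\xi-\bar\mu)+\tfrac16T_j(x)(z,z,z),\tag{1.3}$$

where $z=\bar\Sigma_1^{-1/2}(\xi-\bar\mu)$, and the matrix $C_j(x)$ and the tensor $T_j(x)$ are symmetric.

A tractable formula for $\sup_{P\in\mathcal P}\mathbb E_P[m_j(x,\xi)]$ cannot be expected in general. As $\bar\Sigma_1\to0$, this problem becomes the maximization of a cubic polynomial over an ellipsoid, which is NP-hard [11]. We therefore construct a set $\mathcal A$ with $\mathcal P\subset\mathcal A\subset\mathcal P_\gamma$, independent of $x$ and of the functions $f_j$, and consider

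$$\min_{x\in\mathbb R^n}\ \sup_{P\in\mathcal A}\mathbb E_P[m_0(x,\xi)]\quad\text{s.t.}\quad\sup_{P\in\mathcal A}\mathbb E_P[m_j(x,\xi)]\le0,\quad j\in J\setminus\{0\}.\tag{1.4}$$

Suppose that $\bar\Sigma_0\succcurlyeq c\bar\Sigma_1$ for some $c>0$. We show that each lower level value in (1.4) is then the sum of three terms. The first two are the values of the semidefinite program (SDP) and the trust-region problem (TRP) of [14],

$$\varphi_j(x)=\max\{\tfrac12C_j(x)\bullet\Sigma:\ \bar\Sigma_0\preccurlyeq\Sigma\preccurlyeq\bar\Sigma_1\},\tag{1.5}$$

$$\psi_j(x)=a_j(x)+\max\{b_j(x)^Td+\tfrac12d^TC_j(x)d:\ |\bar\Sigma^{-1/2}d|\le\Delta\}.\tag{1.6}$$

The third is a fixed multiple of $\omega(T_j(x))$, where $\omega$ is the value of a further SDP,

$$\omega(T)=\max_{A\in\mathcal K}\langle T,A\rangle,\qquad\mathcal K=\Big\{A=(A_1,\dots,A_p)\in(\mathbb S^p)^p:\ \sum_{i=1}^pA_i^2\preccurlyeq I\Big\}.\tag{1.7}$$

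The factor $\gamma$ depends only on $c$ and on the radius $\Delta\|\bar\Sigma_1^{-1/2}\bar\Sigma^{1/2}\|$. Its independence of $p$ rests on the inequality

$$\tfrac14\,\omega(T)\le\sup\{\mathbb E[T(\zeta,\zeta,\zeta)]:\ \zeta\text{ is 1-sub-Gaussian}\}\le K\omega(T),\tag{1.8}$$

which we prove for all symmetric tensors $T$ with an absolute constant $K$.

We smooth (1.7) and prove convergence of the resulting homotopy method in Theorem 6.1. For $T_j=0$, that theorem reduces to [14, Thm. 6.2]. For general $T_j$, it gives feasibility of the cubic constraints over $\mathcal P$. Under the covariance condition above, it also gives stationarity over $\mathcal A$. We do not claim stationarity over $\mathcal P$ itself.

Moment ambiguity sets of the type (1.2) originate in [6], and entropic dominance was introduced in [3], where it is treated through finitely constrained relaxations. The quadratic scheme was carried over to PDE constraints in [15]. Nonquadratic functions can be handled by discretization [12] or by moment hierarchies [16], but these approaches have no general polynomial bound on their size. Measuring a safe approximation by the inflation of the uncertainty set that it requires is standard in robust optimization [1].

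The result closest to (1.8) is due to Diakonikolas, Hopkins, Pensia and Tiegel [7]. They use Gaussian comparison to obtain dimension-free sum-of-squares certificates for the directional moments of sub-Gaussian distributions. We need a two-sided description of the whole set of third moment tensors, and we are not aware of an earlier one. Our upper bound starts from van Handel's comparison theorem [19], which is applied to sample moment tensors in [2]. It also uses Talagrand's transportation inequality [18] and decompositions through noisy Gaussian observations, an idea from stochastic localization [8]. The set $\mathcal K$ comes from the noncommutative Khintchine inequality [13], and our lower bound uses the truncation argument of Haagerup and Musat [10]. The homotopy method and the idea of smoothing by lifting are taken from [14].

**Outline of the paper.** Section 2 defines $\mathcal A$, and section 3 states the algorithm. We prove (1.8) in section 4. Section 5 separates and smooths the lower level problems. The convergence theorem is in section 6, and section 7 treats quartic models. Section 8 concludes.

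**Notation.** The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The symmetric $p\times p$ matrices form $\mathbb S^p$, with inner product $\bullet$. A tensor $T\in\mathbb R^{p\times p\times p}$ is identified with its slices $T_i=(T_{ijk})_{j,k}$. We write $T(u)=\sum_iu_iT_i$, $T(u,v,w)=v^TT(u)w$ and $\langle T,A\rangle=\sum T_{ijk}A_{ijk}$. The symmetric tensors form $\mathbb T^p$. A random vector $\zeta$ is $\gamma$-sub-Gaussian if $\mathbb E[\exp(y^T\zeta)]\le\exp(\gamma|y|^2/2)$ for all $y$; it is then centered. The letters $G$ and $G'$ denote $N(0,I)$ vectors in $\mathbb R^p$, and probability spaces are extended when necessary. The Clarke subdifferential is $\partial$.

## 2. Enlargement of the ambiguity set.

We define $\mathcal A$ and estimate the truncation error of (1.3). Let $K\ge1$ be an absolute constant for which (1.8) holds, and fix $c\in(0,1]$. We set

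$$\delta=\Delta\|\bar\Sigma_1^{-1/2}\bar\Sigma^{1/2}\|,\qquad\beta=\delta^3+3\delta,\qquad\kappa=K+\beta,\qquad\gamma=1+5(\kappa+\beta)^2/c^2,\tag{2.1}$$

and

$$\mathcal A=\{P\in\mathcal P_\gamma:\ \mathbb E_P[T(z,z,z)]\le\kappa\,\omega(T)\ \text{ for all }T\in\mathbb T^p\}.\tag{2.2}$$

Integrating the tail bound shows that a real $v$-sub-Gaussian variable has fourth moment at most $16v^2$. For $P\in\mathcal P_\gamma$, Minkowski's inequality then gives $\mathbb E_P|\xi-\mathbb E_P[\xi]|^4\le16\gamma^2(\operatorname{tr}\bar\Sigma_1)^2$. Moreover, $|\mathbb E_P[\xi]-\bar\mu|\le\delta(\operatorname{tr}\bar\Sigma_1)^{1/2}$.

Let the fourth derivative of $g\in C^4(\mathbb R^p)$ be bounded by $L$ as a multilinear form, and let $g_3$ be the cubic Taylor polynomial of $g$ at $\bar\mu$. The two estimates yield

$$\mathbb E_P|g(\xi)-g_3(\xi)|\le\eta:=\frac L{24}(\delta+2\sqrt\gamma)^4(\operatorname{tr}\bar\Sigma_1)^2\quad\text{for all }P\in\mathcal A.\tag{2.3}$$

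## 3. Smoothed DROPs and the homotopy method.

We define $\omega_j(x)=(\kappa/6)\,\omega(T_j(x))$ and $F_j=\varphi_j+\psi_j+\omega_j$. The algorithm is applied to

$$\min_{x\in\mathbb R^n}F_0(x)\quad\text{s.t.}\quad F_j(x)\le0,\quad j\in J\setminus\{0\}.\tag{3.1}$$

Multipliers are normalized by $\vartheta_0=1$. We call $(x,\vartheta)$ a KKT-tuple of (3.1) if $0\in\sum_{j\in J}\vartheta_j\partial F_j(x)$ and $\min\{-F_j(x),\vartheta_j\}=0$ for $j\ne0$. KKT-tuples of (1.4) are defined in the same way.

**Definition 3.1.** *Let $\phi$ be locally Lipschitz continuous. A family of continuously differentiable functions $\tilde\phi(\cdot;t)$ is a consistent smoothing of $\phi$ if, whenever $x^k\to x$ and $t^k\to0^+$, we have $\tilde\phi(x^k;t^k)\to\phi(x)$ and a subsequence of $\nabla_x\tilde\phi(x^k;t^k)$ converges to an element of $\partial\phi(x)$.*

For continuously differentiable $a_j$, $b_j$ and $C_j$, [14, Thms. 4.2 and 5.13] provide consistent smoothings $\tilde\varphi_j(\cdot;t_1)$ of $\varphi_j$ and $\tilde\psi_j(\cdot;t_2,t_3)$ of $\psi_j$. They are evaluated through eigendecompositions and one TRP. We construct $\tilde\omega_j(\cdot;t_4)$ in subsection 5.2 and set $\widetilde F_j=\tilde\varphi_j+\tilde\psi_j+\tilde\omega_j$.

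**Algorithm 3.1** (Homotopy method). Choose $t^0\in(0,\infty)^4$, $\varepsilon_0>0$ and $\theta\in(0,1)$. For $k=0,1,\dots$

1. Compute $(x^k,\vartheta^k)$ such that
$$\Big\|\sum_{j\in J}\vartheta^k_j\nabla_x\widetilde F_j(x^k;t^k)\Big\|_\infty\le\varepsilon_k,\qquad|\min\{-\widetilde F_j(x^k;t^k),\vartheta_j^k\}|\le\varepsilon_k\quad(j\neq0).\tag{3.2}$$
2. Choose $0<t^{k+1}\le\theta t^k$ and set $\varepsilon_{k+1}=\theta\varepsilon_k$.

Step 1 asks for an approximate KKT point of a smooth nonlinear program with as many variables and constraints as (1.1).

## 4. Third moments of sub-Gaussian vectors.

This section establishes the inequality on which the scheme is based.

**Theorem 4.1.** *There is an absolute constant $K$ such that (1.8) holds for all $p$ and all $T\in\mathbb T^p$.*

Subsection 4.1 gives the construction for the lower bound. The other subsections prove the upper bound.

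### 4.1. Distributions with prescribed third moments.

**Lemma 4.2.** *For each $A\in\mathcal K$, there is a $5$-sub-Gaussian vector $\zeta_A$ with covariance $3I$ and $\mathbb E[T(\zeta_A,\zeta_A,\zeta_A)]=3\langle T,A\rangle$ for all $T\in\mathbb T^p$.*

*Proof.* Let $U$ be uniform on $\{-1,1\}^p$. Following [10], we first construct an odd map $B:\{-1,1\}^p\to\mathbb S^p$ with $\|B(U)\|\le2$ and $\mathbb E[U_iB(U)]=A_i$. We have

$$\mathbb E[A(U)^4]=\sum_{i,j}\big(A_i^2A_j^2+A_iA_j^2A_i+A_iA_jA_iA_j\big)-2\sum_iA_i^4\preccurlyeq3I.$$

For the third sum, we used $\sum_{i,j}(A_jA_iy)^T(A_iA_jy)\le\sum_{i,j}|A_iA_jy|^2\le|y|^2$.

Let $B^0(U)$ arise from $A(U)$ by projecting its eigenvalues onto $[-1,1]$, and put $Q=A(U)-B^0(U)$. Since $\max\{|s|-1,0\}\le s^2/4$, we get $\mathbb E[Q^2]\preccurlyeq I/4$. Bessel's inequality shows that the matrices

$$A_i'=\mathbb E[U_iQ]=A_i-\mathbb E[U_iB^0(U)]$$

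satisfy $2A'\in\mathcal K$. We repeat the construction with $2A'$ to obtain $B^1$, and so on. Then $B=\sum_{l\ge0}2^{-l}B^l$ has the required properties.

Now let $\zeta_A=U+(2I+B(U))^{1/2}G$, with $G$ independent of $U$. Conditioning on $U$ shows that $\zeta_A$ is $5$-sub-Gaussian. Its covariance is $3I$ because $B$ is odd. Finally,

$$\mathbb E[T(\zeta_A,\zeta_A,\zeta_A)]=3\,\mathbb E[T(U)\bullet(2I+B(U))]=3\langle T,A\rangle.\qquad\square$$

### 4.2. Convex order and a splitting lemma.

Let $\mathcal G$ be the class of integrable random vectors $X$ in $\mathbb R^p$ with $\mathbb E[h(X)]\le\mathbb E[h(G)]$ for every convex $h:\mathbb R^p\to\mathbb R$. We use three known results.

* There is an absolute constant $c_0$ such that every $1$-sub-Gaussian vector belongs to $c_0\mathcal G$ [19, Thm. 1.1].
* Each $X\in\mathcal G$ can be coupled with $\Gamma\sim N(0,I)$ so that $\mathbb E[\Gamma\mid X]=X$ [17].
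* Each distribution $Q$ has a coupling with $N(0,I)$ whose mean squared distance is at most $2\operatorname{KL}(Q\,\|\,N(0,I))$, where $\operatorname{KL}$ is the relative entropy [18].

The following facts are consequences of the definition and Jensen's inequality. Each $X\in\mathcal G$ is centered and satisfies $\mathbb E[XX^T]\preccurlyeq I$. The class $\mathcal G$ contains $0$ and is closed under negation, orthogonal projections, conditional expectations, and convex combinations of arbitrarily dependent members. If $X\in\mathcal G$ and $G'$ is independent of $X$, then $X+G'\in\sqrt2\,\mathcal G$.

**Lemma 4.3.** *Let $Y\in\mathcal G$, let $H$ be square integrable, and let $V=H+G'$ with $G'$ independent of $(H,Y)$. Then $Y=Y^0+Y^1$, where $Y^0$ and $Y^1$ are functions of $(Y,V)$ and*

$$\mathbb E[Y^0(Y^0)^T\mid V]\preccurlyeq I,\qquad Y^1\in2\mathcal G,\qquad\mathbb E|Y^1|^2\le\mathbb E|H|^2.$$

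*Proof.* Choose $\Gamma\sim N(0,I)$ with $\mathbb E[\Gamma\mid Y]=Y$, conditionally independent of $(H,G')$ given $Y$. Then $\mathbb E[\Gamma\mid Y,V]=Y$, and $G'$ is independent of $(H,\Gamma)$. The data processing inequality for the mutual information $\mathrm I$ gives

$$\mathbb E\operatorname{KL}(\operatorname{law}(\Gamma\mid V)\,\|\,N(0,I))=\mathrm I(\Gamma;V)\le\mathrm I(H;V)\le\mathbb E\operatorname{KL}(N(H,I)\,\|\,N(0,I))=\tfrac12\mathbb E|H|^2.$$

Conditionally on $V$, couple $\Gamma$ optimally with a standard Gaussian vector $\Gamma^0$. These couplings can be selected measurably [20, Cor. 5.22]. Then $\Gamma^0$ is independent of $V$, and $\mathbb E|\Gamma-\Gamma^0|^2\le\mathbb E|H|^2$.

Set $Y^0=\mathbb E[\Gamma^0\mid Y,V]$ and $Y^1=\mathbb E[\Gamma-\Gamma^0\mid Y,V]$. The assertions follow from Jensen's inequality and $(\Gamma-\Gamma^0)/2\in\mathcal G$. □

### 4.3. Two trilinear estimates.

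For a tensor $T$, not necessarily symmetric, we define

$$M_2=\sum_iT_iT_i^T,\qquad M_3=\sum_iT_i^TT_i,\qquad\rho(T)=\max\{\|M_2\|_F,\|M_3\|_F\}^{1/2}.$$

Wick's formula gives

$$\mathbb E\|T(G)T(G)^T\|_F^2=\|M_2\|_F^2+\|M_3\|_F^2+\sum_{i,j}\operatorname{tr}\big((T_iT_j^T)^2\big)\le3\rho(T)^4,$$

since the last sum is at most $\sum_{i,j}\|T_iT_j^T\|_F^2=\|M_3\|_F^2$. The integrand is the fourth power of the Schatten $4$-norm of $T(G)$, so it is convex in $G$. Consequently,

$$\mathbb E\|T(V)T(V)^T\|_F^2=\mathbb E\|T(V)^TT(V)\|_F^2\le12\rho(T)^4\quad\text{for }V\in\sqrt2\,\mathcal G.\tag{4.1}$$

In the next two lemmas, the vectors $X$, $Y$ and $Z$ may be arbitrarily dependent. Each proof bounds the optimal constant by an absolute constant plus half of itself.

**Lemma 4.4.** *If $X,Y,Z\in\mathcal G$ and $\mathbb E|Y|^2,\mathbb E|Z|^2\le v$, then*

$$|\mathbb E[T(X,Y,Z)]|\le K_1\rho(T)v^{3/4},\qquad K_1=2^{31}.$$

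*Proof.* Fix $T$ with $\rho(T)=1$. Let $\Lambda$ be the least constant that can replace $K_1$ for this $T$, for all $v>0$ and all admissible triples. It is finite because Hölder's inequality gives

$$\mathbb E[|X||Y||Z|]\le(\mathbb E[|Y||Z|])^{3/4}(\mathbb E[|X|^4|Y||Z|])^{1/4}\le v^{3/4}(\mathbb E|G|^6)^{1/4}.$$

By scaling, if $X\in\alpha'\mathcal G$, $Y,Z\in\alpha\mathcal G$ and $\mathbb E|Y|^2,\mathbb E|Z|^2\le v$, then

$$|\mathbb E[T(X,Y,Z)]|\le\Lambda\alpha'\alpha^{1/2}v^{3/4}.\tag{4.2}$$

*Step 1.* We show that an admissible triple with $\mathbb E|X|^2\le2^{10}v$ satisfies

$$|\mathbb E[T(X,Y,Z)]|\le(6\cdot2^{25}+\Lambda/16)\,v^{3/4}.\tag{4.3}$$

Let $V=2^{-25}X+G'$ with $G'$ independent of $(X,Y,Z)$, so that $V\in\sqrt2\,\mathcal G$. Split $Y$ and $Z$ with respect to $V$ by Lemma 4.3. Then $\mathbb E|Y^1|^2,\mathbb E|Z^1|^2\le2^{-40}v$, and

$$2^{-25}\mathbb E[T(X,Y,Z)]=\mathbb E[T(V,Y,Z)]=\mathbb E[T(V,Y^0,Z)+T(V,Y^1,Z^0)+T(V,Y^1,Z^1)].$$

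The matrix $S=\mathbb E[Y^0(Y^0)^T\mid V]$ satisfies $0\preccurlyeq S\preccurlyeq I$. Hence $\mathbb E\|S\|_F^2\le\mathbb E|Y^0|^2\le4v$, and (4.1) yields

$$\mathbb E|T(V)^TY^0|^2=\mathbb E[(T(V)T(V)^T)\bullet S]\le\sqrt{48v}.$$

By the Cauchy–Schwarz inequality, the first expectation is at most $3v^{3/4}$ in modulus. The same argument, applied to $Z^0$, bounds the second by $3v^{3/4}$. By (4.2), the third is at most $2\Lambda\cdot2^{-30}v^{3/4}$. This proves (4.3).

*Step 2.* Now let the admissible triple be arbitrary. Put $V=32Z+G'$ with an independent $G'$, and define $\hat Z=\mathbb E[Z\mid V]\in\mathcal G$. Then

$$Z':=Z-\hat Z=\tfrac1{32}(\mathbb E[G'\mid V]-G')\in\tfrac1{16}\mathcal G\subset\mathcal G.$$

Both $\hat Z$ and $Z'$ have second moment at most $v$. Decompose $Y=\hat Y+Y'$ in the same way, using another independent Gaussian vector. We have

$$T(X,Y,Z)=T(X,Y,\hat Z)+T(X,\hat Y,Z')+T(X,Y',Z').\tag{4.4}$$

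By (4.2), the expectation of the last term is at most $(\Lambda/4)v^{3/4}$ in modulus.

For the first term, split $X=X^0+X^1$ with respect to $V$. Since $\hat Z$ is a function of $V$,

$$\mathbb E|T(X^0)\hat Z|^2\le\sum_i\mathbb E|T_i\hat Z|^2=M_3\bullet\mathbb E[\hat Z\hat Z^T]\le\sqrt v.$$

The last step uses that $\mathbb E[\hat Z\hat Z^T]\preccurlyeq I$ has trace at most $v$. Thus $|\mathbb E[T(X^0,Y,\hat Z)]|\le v^{3/4}$. Moreover, $\mathbb E|X^1|^2\le2^{10}v$, so (4.3) applies to $(X^1/2,Y,\hat Z)$.

The second term of (4.4) is treated identically, with $M_2$ and the observation that defines $\hat Y$. Adding the estimates, we obtain

$$\Lambda\le2\big(1+12\cdot2^{25}+\Lambda/8\big)+\Lambda/4.$$

Since $\Lambda$ is finite, $\Lambda\le2^{31}$. □

**Lemma 4.5.** *There is an absolute constant $K_2$ with the following property. If $X,Y,Z\in\mathcal G$ and two of these vectors have second moment at most $v$, then*

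$$|\mathbb E[T(X,Y,Z)]|\le K_2\|T\|_F\sqrt v.$$

*Proof.* Let $\lambda$ be the least valid constant in dimension $p$, over all $T$, $v$ and triples. It is finite by Hölder's inequality. After permuting the modes and scaling, we may assume that $\mathbb E|Y|^2,\mathbb E|Z|^2\le v$ and $\|T\|_F=1$.

Put $v'=v/128$. Let $\Pi_2$ and $\Pi_3$ be the spectral projectors of $M_2$ and $M_3$ for the eigenvalues larger than $1/v'$. Their ranks are at most $v'$, because $\operatorname{tr}M_2=\operatorname{tr}M_3=1$. With $T'_i=(I-\Pi_2)T_i(I-\Pi_3)$, we have

$$T(X,Y,Z)=T'(X,Y,Z)+T(X,Y,\Pi_3Z)+T(X,\Pi_2Y,(I-\Pi_3)Z).\tag{4.5}$$

The two matrices that define $\rho(T')$ have trace at most $1$ and norm at most $1/v'$. Hence $\rho(T')\le(v')^{-1/4}$, and Lemma 4.4 bounds the expectation of the first term by $4K_1\sqrt v$.

For the second term, let $V=\Pi_3Z+G'\in\sqrt2\,\mathcal G$ with an independent $G'$. Split $X$ and $Y$ with respect to $V$. Since $\mathbb E|\Pi_3Z|^2\le v'$, we get $\mathbb E|X^1|^2,\mathbb E|Y^1|^2\le v'$. Furthermore,

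$$\mathbb E[T(X,Y,\Pi_3Z)]=\mathbb E[T(X^0,Y,V)+T(X^1,Y^0,V)+T(X^1,Y^1,V)].$$

Conditioning on $V$ shows that $\mathbb E|T(X^0,\cdot,V)|^2$ and $\mathbb E|T(\cdot,Y^0,V)|^2$ are at most $M_3\bullet\mathbb E[VV^T]\le2$. The first two summands therefore contribute at most $3\sqrt v$ in total. Applying the definition of $\lambda$ to $(X^1/2,Y^1/2,V/\sqrt2)$ bounds the third by

$$4\sqrt2\,\lambda\sqrt{v'/4}=(\lambda/4)\sqrt v.$$

The last term of (4.5) obeys the same bounds, with the second and third modes exchanged. We conclude that $\lambda\le4K_1+6+\lambda/2$. □

### 4.4. Proof of Theorem 4.1.

For the lower bound, take a maximizer $A$ of (1.7) and $\zeta=\zeta_A/\sqrt5$, and note that $3\cdot5^{-3/2}>1/4$.

For the upper bound, observe that (1.7) is a convex problem with Slater point $0$. Hence a maximizer $A$ has a multiplier $R\succcurlyeq0$ with

$$T_i=RA_i+A_iR,\qquad R\bullet\Big(I-\sum_iA_i^2\Big)=0.$$

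The class $\mathcal G$ and the set $\mathcal K$ are invariant under orthogonal changes of coordinates. We may therefore assume that $R$ is diagonal with entries $r_1\ge\dots\ge r_p\ge0$. Then

$$T_{ijk}=(r_j+r_k)A_{ijk},\qquad\omega(T)=\sum_{i,j,k}(r_j+r_k)A_{ijk}^2=2\operatorname{tr}R.\tag{4.6}$$

We group the entries of $T$ by their median index. For integers $l\ge0$ with $2^l\le p$, let

$$I_l=\{(i,j,k):\ i\le j\le k,\ 2^l\le j<2^{l+1}\},\qquad w_l=\sum_{(i,j,k)\in I_l}(r_j+r_k)A_{ijk}^2.$$

Let $S^l_{ijk}=n_{ijk}T_{ijk}$ on $I_l$ and $S^l_{ijk}=0$ elsewhere, where $n_{ijk}\le6$ is the number of distinct permutations of $(i,j,k)$. By symmetry, $T(u,u,u)=\sum_lS^l(u,u,u)$. On $I_l$, we have $r_j+r_k\le2r_{2^l}$, so (4.6) gives $\|S^l\|_F^2\le72\,r_{2^l}w_l$.

Let $X\in\mathcal G$, and let $\Pi$ project onto the coordinates with index less than $2^{l+1}$. Then $S^l(X,X,X)=S^l(\Pi X,\Pi X,X)$ and $\mathbb E|\Pi X|^2\le2^{l+1}$. Lemma 4.5 and the Cauchy–Schwarz inequality yield

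$$\mathbb E[T(X,X,X)]\le12K_2\sum_l(2^lr_{2^l}w_l)^{1/2}\le12K_2\,\omega(T).$$

Here we used $\sum_l2^lr_{2^l}\le2\operatorname{tr}R=\omega(T)$ and $\sum_lw_l\le\omega(T)$. Every $1$-sub-Gaussian vector lies in $c_0\mathcal G$, so (1.8) holds with $K=12K_2c_0^3$. □

## 5. Separation and smoothing of the lower level problems.

We relate (1.4) to (3.1) and then construct the remaining smoothing function.

### 5.1. Separation.

**Theorem 5.1.** *The set $\mathcal A$ defined by (2.1) and (2.2) has the following properties.*

1. *$\mathcal P\subset\mathcal A\subset\mathcal P_\gamma$.*
2. *Let $d$ be feasible for (1.6), let $\Sigma\succcurlyeq c\bar\Sigma_1$ be feasible for (1.5), and let $A\in\mathcal K$. Then some $P\in\mathcal A$ has mean $\bar\mu+d$, covariance $\Sigma$, and $\mathbb E_P[T(z,z,z)]=\kappa\langle T,A\rangle$ for all $T\in\mathbb T^p$.*
3. *We have $\sup_{P\in\mathcal A}\mathbb E_P[m_j(x,\xi)]\le F_j(x)$. Equality holds if $\bar\Sigma_0\succcurlyeq c\bar\Sigma_1$, if $C_j(x)\succcurlyeq0$, or if $T_j(x)=0$.*

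*Proof.* Let $\xi$ have mean $\bar\mu+d$ and covariance $\Sigma$, with $d$ and $\Sigma$ feasible. Write $z=e+\zeta$, where $e=\bar\Sigma_1^{-1/2}d$. Then $|e|\le\delta$, and $\zeta$ is centered with covariance $W=\bar\Sigma_1^{-1/2}\Sigma\bar\Sigma_1^{-1/2}\preccurlyeq I$. Expanding the cubic form gives

$$\mathbb E[T(z,z,z)]=\langle T,D\rangle+\mathbb E[T(\zeta,\zeta,\zeta)],\qquad D_i=e_i(ee^T+3W),\tag{5.1}$$

where $e_i$ is the $i$th component of $e$. Since $\sum_iD_i^2=|e|^2(ee^T+3W)^2\preccurlyeq\beta^2I$, we have $D\in\beta\mathcal K$.

1. For $P\in\mathcal P$, the vector $\zeta$ is $1$-sub-Gaussian. Theorem 4.1 and (5.1) give $\mathbb E_P[T(z,z,z)]\le(\beta+K)\omega(T)$, so $P\in\mathcal A$.

2. The set $\mathcal K$ is convex and symmetric, so $A'=(\kappa A-D)/(\kappa+\beta)\in\mathcal K$. Put $s=(\kappa+\beta)/c\ge1$. Let $\chi$ be a Bernoulli variable with mean $c/(3s^2)$, and define
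$$\zeta=s\chi\,\zeta_{A'}+(W-cI)^{1/2}G,$$
where $\chi$, $\zeta_{A'}$ and $G$ are independent. By Lemma 4.2, $\zeta$ has covariance $W$ and is $\gamma$-sub-Gaussian, since $\gamma=5s^2+1$. Moreover,
$$\mathbb E[T(\zeta,\zeta,\zeta)]=cs\langle T,A'\rangle=\langle T,\kappa A-D\rangle.$$
By (5.1), the distribution of $\bar\mu+d+\bar\Sigma_1^{1/2}\zeta$ has the stated moments and lies in $\mathcal A$.

3. For $P\in\mathcal A$, the expectation of the quadratic part of $m_j$ is at most $\varphi_j(x)+\psi_j(x)$. That of the cubic part is at most $\omega_j(x)$. In the first two cases, (1.5) has a maximizer $\Sigma\succcurlyeq c\bar\Sigma_1$, and part 2 shows that the bound is attained. If $T_j(x)=0$, it is attained by $N(\bar\mu+d,\Sigma)\in\mathcal P$ with maximizers $d$ and $\Sigma$. □

### 5.2. Smoothing function for the cubic term.

We lift (1.7) by appending the slice $\tau I$ to $T$. For $\tau>0$, let

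$$\tilde\omega(T;\tau)=\max\Big\{\tau\operatorname{tr}A_0+\sum_{i=1}^pT_i\bullet A_i:\ A_0,\dots,A_p\in\mathbb S^p,\ \sum_{i=0}^pA_i^2\preccurlyeq I\Big\},\tag{5.2}$$

and set $\tilde\omega_j(x;\tau)=(\kappa/6)\,\tilde\omega(T_j(x);\tau)$. A Schur complement turns the constraint into one linear matrix inequality of order $p(p+2)$. The feasible set is bounded and contains the Frobenius unit ball. Hence (5.2) can be solved to any prescribed accuracy in polynomial time.

**Proposition 5.2.** *Let $T_j$ be continuously differentiable. Then $\tilde\omega_j$ is a consistent smoothing of $\omega_j$, and $\omega_j(x)\le\tilde\omega_j(x;\tau)\le\omega_j(x)+\kappa p\tau/6$.*

*Proof.* The square root is operator monotone, so maximizing over $A_0$ gives

$$\tilde\omega(T;\tau)=\max_{A\in\mathcal K}\{\langle T,A\rangle+\tau g(A)\},\qquad g(A)=\operatorname{tr}\Big(I-\sum_{i=1}^pA_i^2\Big)^{1/2}\in[0,p].$$

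This proves the estimate and the convergence of the values.

The function $h(u)=\sqrt u-u/2$ is concave and nondecreasing on $[0,1]$, and $A\mapsto I-\sum_iA_i^2$ is matrix concave. Therefore

$$g(A)+\tfrac12\|A\|_F^2=\operatorname{tr}h\Big(I-\sum_iA_i^2\Big)+\tfrac p2$$

is concave, and $g$ is strongly concave. The maximizer $A(T;\tau)$ is thus unique and continuous in $T$, and it is the gradient of $\tilde\omega(\cdot;\tau)$. By the chain rule, $\tilde\omega_j(\cdot;\tau)$ is continuously differentiable.

Let $x^k\to x$ and $\tau_k\to0^+$. A subsequence of $A^k=A(T_j(x^k);\tau_k)$ converges to some $\bar A\in\mathcal K$. Since $\langle T_j(x^k),A^k\rangle\ge\omega(T_j(x^k))-p\tau_k$, the limit maximizes $\langle T_j(x),\cdot\rangle$ over $\mathcal K$. Along this subsequence, the gradients converge to $(\kappa/6)\nabla_x\langle T_j(x),\bar A\rangle$. This vector lies in $\partial\omega_j(x)$ by [4, Thm. 2.1]. □

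## 6. Convergence of the homotopy method.

We now combine the preceding results. As in [14], we consider an infinite sequence generated by the algorithm.

**Theorem 6.1.** *Let $\bar\Sigma_0\prec\bar\Sigma_1$, and let $a_j$, $b_j$, $C_j$ and $T_j$ be continuously differentiable for all $j\in J$. Let $(\bar x,\bar\vartheta)$ be an accumulation point of a sequence generated by Algorithm 3.1.*

1. *The pair $(\bar x,\bar\vartheta)$ is a KKT-tuple of (3.1), and $\sup_{P\in\mathcal P}\mathbb E_P[m_j(\bar x,\xi)]\le F_j(\bar x)$ for all $j\in J$. In particular, $\bar x$ satisfies the cubic constraints over $\mathcal P$.*
2. *Suppose that $\bar\Sigma_0\succcurlyeq c\bar\Sigma_1$, or that $C_j(\bar x)\succ0$ for all $j\in J$. Then $(\bar x,\bar\vartheta)$ is a KKT-tuple of the cubic DROP (1.4).*
3. *In addition to the hypothesis of part 2, let $f_j\in C^5$, and let $m_j(x,\cdot)$ be the cubic Taylor polynomial of $f_j(x,\cdot)$ at $\bar\mu$. Let $L$ bound the fourth derivatives of $f_j(\bar x,\cdot)$ and $\partial_{x_i}f_j(\bar x,\cdot)$ for all $i$ and $j$. Put $\Phi_j=\sup_{P\in\mathcal A}\mathbb E_P[f_j(\bar x,\xi)]$. Then, with $\eta$ from (2.3), there are $P_j\in\operatorname{conv}\mathcal A$ such that*
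$$\Phi_j-\mathbb E_{P_j}[f_j(\bar x,\xi)]\le2\eta\quad(j\in J),\qquad|\min\{-\Phi_j,\bar\vartheta_j\}|\le\eta\quad(j\neq0),$$
$$\Big\|\sum_{j\in J}\bar\vartheta_j\mathbb E_{P_j}[\nabla_xf_j(\bar x,\xi)]\Big\|_\infty\le\eta\sum_{j\in J}\bar\vartheta_j.$$
*Moreover, $\bar x$ violates the constraints of (1.1) by at most $\eta$.*

*Proof.* 1. Each of $\varphi_j$, $\psi_j$ and $\omega_j$ is a maximum, over a compact set, of functions whose values and $x$-gradients are jointly continuous. They are therefore regular [4, Thm. 2.1], and

$$\partial F_j=\partial\varphi_j+\partial\psi_j+\partial\omega_j$$

by [5, Cor. 3, p. 40]. Proposition 5.2 and the results of [14] quoted in section 3 show that $\widetilde F_j$ is a consistent smoothing of $F_j$.

Choose a subsequence along which $(x^k,\vartheta^k)\to(\bar x,\bar\vartheta)$ and $\nabla_x\widetilde F_j(x^k;t^k)\to g_j\in\partial F_j(\bar x)$ for all $j$. Passing to the limit in (3.2) gives

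$$\sum_{j\in J}\bar\vartheta_jg_j=0,\qquad\min\{-F_j(\bar x),\bar\vartheta_j\}=0\quad(j\ne0).\tag{6.1}$$

The remaining assertion follows from parts 1 and 3 of Theorem 5.1.

2. By Theorem 5.1 and the continuity of $C_j$, the functions in (1.4) and (3.1) coincide in a neighborhood of $\bar x$.

3. The function $F_j$ is the maximum of

$$\ell_j(x;d,\Sigma,A)=a_j(x)+b_j(x)^Td+\tfrac12C_j(x)\bullet(dd^T+\Sigma)+\tfrac\kappa6\langle T_j(x),A\rangle$$

over the feasible triples $(d,\Sigma,A)$. By [4, Thm. 2.1], $g_j$ is a finite convex combination of gradients $\nabla_x\ell_j(\bar x;d,\Sigma,A)$ at maximizers. Every maximizer satisfies $\Sigma\succcurlyeq c\bar\Sigma_1$; in the case $C_j(\bar x)\succ0$, this holds because $\Sigma=\bar\Sigma_1$.

Part 2 of Theorem 5.1 realizes each maximizer by a distribution in $\mathcal A$. The corresponding mixture $P_j$ satisfies

$$\mathbb E_{P_j}[m_j(\bar x,\xi)]=F_j(\bar x),\qquad\mathbb E_{P_j}[\nabla_xm_j(\bar x,\xi)]=g_j.$$

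The function $\partial_{x_i}m_j(\bar x,\cdot)$ is the cubic Taylor polynomial of $\partial_{x_i}f_j(\bar x,\cdot)$. Hence (2.3) gives

$$|\Phi_j-F_j(\bar x)|\le\eta,\qquad|\mathbb E_{P_j}[f_j(\bar x,\xi)]-F_j(\bar x)|\le\eta,\qquad\|\mathbb E_{P_j}[\nabla_xf_j(\bar x,\xi)]-g_j\|_\infty\le\eta.$$

Together with (6.1) and $\mathcal P\subset\mathcal A$, these estimates prove the assertions. □

The feasibility guarantee fails for quadratic models. Let $n=p=1$, $\bar\mu=0$, $\Delta=1$, $\bar\Sigma=\bar\Sigma_1=2\bar\Sigma_0=\epsilon$, $f_0=x$ and $f_1=\xi^3-x$. The only KKT point of the quadratic approximation is $x=0$. The distribution $N(\sqrt\epsilon,\epsilon)\in\mathcal P$ shows that this point violates the true constraint by at least $4\epsilon^{3/2}$. For this scaling and fixed $L$, Theorem 6.1 bounds the violation by $O(\epsilon^2)$. In the example $L=0$, so there is no violation.

Adding a Lipschitz bound for the cubic remainder to the quadratic model would also restore feasibility, but at a cost that grows with the dimension. For $\bar\Sigma_1=I$, bounded $\delta$ and the function $\xi_1^3$, that bound is of order $p^{3/2}$, whereas $\omega_j$ does not depend on $p$.

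## 7. Quartic models.

We show by an elementary reduction that no enlargement makes degree four tractable, unless $\mathrm P=\mathrm{NP}$.

**Proposition 7.1.** *Let $\bar\mu=0$, $\Delta=1$, $\bar\Sigma=\bar\Sigma_1=I$ and $\bar\Sigma_0=I/2$. For each $p$, let $\mathcal B_p$ be any set of distributions on $\mathbb R^p$ that contains $\mathcal P$. Given a quartic polynomial $f$ with integer coefficients and a rational tolerance, it is NP-hard to compute $\sup_{P\in\mathcal B_p}\mathbb E_P[f(\xi)]$ within that tolerance.*

*Proof.* Given positive integers $\alpha_1,\dots,\alpha_k$, it is NP-complete to decide whether $\sum_i\alpha_is_i=0$ for some $s\in\{-1,1\}^k$ [9]. Let $p=2k$ and $\xi=(u,v)$, and take $f=-q$ with

$$q(\xi)=\sum_i\big[(u_i^2+v_i^2-1)^2+4u_i^2v_i^2\big]+\Big(\sum_i\alpha_i(u_i^2-v_i^2)\Big)^2.$$

Suppose that a solution $s$ exists. Draw $s'$ uniformly from $\{s,-s\}$, and draw independent uniform signs $U_i$. Set $(u_i,v_i)=(U_i,0)$ if $s_i'=1$, and $(u_i,v_i)=(0,U_i)$ otherwise. This vector is $1$-sub-Gaussian, has covariance $I/2$, and satisfies $q=0$. The supremum is therefore $0$.

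Conversely, put $h=1/(3\sum_i\alpha_i)$ and suppose that $q(\xi)<h^2$ at some point. The inequalities

$$u_i^2+v_i^2-2|u_iv_i|\le|u_i^2-v_i^2|\le u_i^2+v_i^2$$

show that $u_i^2-v_i^2$ is within $2h$ of some $s_i\in\{-1,1\}$. Then $|\sum_i\alpha_is_i|<h+2h\sum_i\alpha_i\le1$, so $s$ is a solution. Thus the supremum is at most $-h^2$ if no solution exists. The tolerance $h^2/3$ distinguishes the two cases. □

## 8. Conclusion and outlook.

The convergence theorem of [14] extends from quadratic to cubic models at the cost of one further SDP for each lower level problem. The accumulation points satisfy the cubic constraints over the original ambiguity set. Under either condition in part 2 of Theorem 6.1, they are KKT points of a DROP whose ambiguity set relaxes only the entropic dominance constraint, by a factor independent of the dimension. Proposition 7.1 shows that this approach cannot extend to degree four unless $\mathrm P=\mathrm{NP}$.

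The value of $K$ produced by our proof is far too large for computation, and we have not tested the scheme numerically. Finding the best constant in (1.8) is the main open question for its practical use. It also remains open to obtain an exact separation when the worst-case covariance is singular.
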